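\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand\Pl{\mathbb{P}l}
\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\newcommand\F{\mathcal{F}}
\newcommand\N{\mathcal{N}}
\newcommand\TT{\mathsf{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\title{Exact Rate of Memory Loss for the Discrete Sine-Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The descents in the bulk of a Plancherel Young diagram are locally described by
the discrete sine-process. We condition this process on a half-line and compute,
up to $o(1/n)$, the conditional expectation of any local function at distance
$n$. The term of order $1/n$ is asymptotically an explicit combination of a
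Gaussian variable and the cosine of an independent uniform angle. For corners
this term never vanishes, so the series in Liverani's criterion for the central
limit theorem, formed with the $\sigma$-algebra of the descents, diverges almost
surely. We show that a local function of the sine-process has a
martingale-coboundary decomposition if and only if the derivative of its mean
with respect to the density is zero. The upper bound $O(1/n)$ is also proved in
the bulk of the poissonized Plancherel measure with parameter $\theta^2\ge n^2$.
\end{abstract}

\section{Introduction}

A \emph{Young diagram} $\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ is encoded by
its \emph{descents}: for $k\in\Z$ put $c_k=1$ if $k$ is one of the numbers
$\lambda_j-j$, and $c_k=0$ otherwise. The \emph{Plancherel measure} gives a
diagram with a prescribed number $|\lambda|$ of cells the weight
$(\dim\lambda)^2/|\lambda|!$. If $|\lambda|$ is made Poisson with mean
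$\theta^2$, one gets its \emph{poissonization} $\Pl_{\theta^2}$.

Fix $\phi\in(0,\pi)$ and set $\rho=\phi/\pi$. By \cite{BOO} and \cite{Joh}, as
$\theta\to\infty$ the descents near the site $2\theta\cos\phi$ converge in law to
the \emph{discrete sine-process}, the determinantal measure on $\{0,1\}^\Z$ with
kernel
$$
K(x,y)=\frac{\sin\phi(x-y)}{\pi(x-y)},\qquad K(x,x)=\rho .
$$
Unless stated otherwise, expectations and norms $\|\cdot\|_p$ refer to this
measure, and $1\le p<\infty$. Let $T$ be the shift, $c_k\circ T=c_{k+1}$, and let
$\F_j=\sigma(c_k:k\le j)$. A \emph{local function} is a finite real combination
$f=\sum_Df_Dc_D$ of patterns $c_D=\prod_{k\in D}c_k$. We study the
\emph{prediction} of $f$ at distance $n$,
$$
\Pi_nf=\E(f\circ T^n\mid\F_0)-\E f .
$$

The question comes from Tolmachov's paper \cite{Tol}. Covariances of local
functions are $O(n^{-2})$, and in \cite[Section 6.2]{Tol} it is inferred from
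this that the series of predictions of a \emph{corner} $c_0-c_0c_1$ converges
absolutely almost surely. Up to the reflection $k\mapsto-k$, this is the main
hypothesis of Liverani's theorem \cite{Liv}, from which the central limit theorem
for corners is then deduced. We find the true size of the predictions, and with
it the limits of this method.

For a matrix $Q$ put $P_f(Q)=\sum_Df_D\det[Q(j,k)]_{j,k\in D}$, so that
$\E f=P_f(K)$. Let $\ell_{jk}=\ell_{kj}$ be the derivative of $P_f$ in the entry
$Q(j,k)$ at $Q=K$, and set
$$
a(f)=\sum_{j,k}\ell_{jk}\cos\phi(j-k)=\frac{d}{d\rho}\E f,\qquad
b(f)=\sum_{j,k}\ell_{jk}e^{i\phi(j+k)} .
$$
Define two linear statistics of the past (the series converge in $L^2$, and the
arctangent equals $\pi/2$ for $k=0$):
\begin{align*}
\N(x)&=\rho\Big(x-\frac12\Big)-\frac2\pi\sum_{k\le0}(c_k-\rho)
\arctan\sqrt{\frac{x}{|k|}},\qquad x>0,\\
\xi_n&=-4\sum_{k\le0}(c_k-\rho)\frac{\sqrt{n|k|}}{n+|k|}.
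\end{align*}
Our main result is the following.

\begin{theorem}\label{main}
For every $\phi\in(0,\pi)$ and every local function $f$,
\begin{equation}\label{eqmain}
\lim_{n\to\infty}\Big\|4\pi n\,\Pi_nf-a(f)\xi_n
+\Re\big(b(f)e^{2\pi i\N(n)}\big)\Big\|_1=0 .
\end{equation}
Moreover, $4\pi n\,\Pi_nf$ converges in distribution and with all moments to
$$
a(f)\,\xi+|b(f)|\cos\vartheta,
$$
where $\xi$ is standard Gaussian and $\vartheta$ is an independent uniform angle.
\end{theorem}

For a single descent $a=b=1$, so that $\E(\Pi_nc_0)^2\sim3/(32\pi^2n^2)$ at every
density. For the corner,
\begin{equation}\label{corner}
a=1-2\rho+\frac{\sin2\phi}{\pi},\qquad
e^{-i\phi}b=(1-2\rho)\cos\phi+\frac2\pi\sin\phi-i\sin\phi .
\end{equation}
Here $b$ is never zero, while $a$ is strictly decreasing in $\phi$ and vanishes
only at $\phi=\pi/2$.

The upper bound contained in Theorem \ref{main} holds for conditioning on an
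arbitrary set of sites, and also before the local limit is taken.

\begin{theorem}\label{upper}
For every local $f$, $p<\infty$ and $\varepsilon>0$ there is a constant $C$ such
that, under $\Pl_{\theta^2}$,
\begin{equation}\label{equpper}
\big\|\E(f\circ T^x\mid c_k,\,k\in S)-\E(f\circ T^x)\big\|_p\le\frac Cn
\end{equation}
whenever $1\le n\le\theta$, $|x|\le(2-\varepsilon)\theta$, $S\subset\Z$ and
$\dist(x,S)\ge n$. For the sine-process \eqref{equpper} holds whenever
$\dist(x,S)\ge n\ge1$, with $C=C(f,p,\phi)$.
\end{theorem}

By a \emph{martingale difference} we mean an $\F_0$-measurable $m\in L^2$ with
$\E(m\mid\F_{-1})=0$. Write $\Sigma_Nf=\sum_{n=1}^Nf\circ T^n$.

\begin{theorem}\label{mart}
Let $\phi\in(0,\pi)$ and let $f$ be a local function of the sine-process.
\begin{enumerate}
\item[(i)] If $a(f)=b(f)=0$, then $\|\Pi_nf\|_p=O(n^{-2})$ for all $p<\infty$.
Otherwise $\sum_n|\Pi_nf|=\infty$ almost surely.
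\item[(ii)] There are a martingale difference $m$ and a function $g$, both in
$L^p$ for all $p<\infty$, such that
\begin{equation}\label{decomp}
f-\E f=m+a(f)(c_0-\rho)+g-g\circ T .
\end{equation}
\item[(iii)] Every martingale difference $m'$ satisfies
$$
\liminf_{N\to\infty}\frac{\|\Sigma_N(f-\E f-m')\|_2^2}{\log N}
\ge\frac{a(f)^2}{\pi^2},
$$
with equality for $m'=m$. If $a(f)\ne0$, then $f-\E f-m'$ is not of the form
$g'-g'\circ T$ for any measurable $g'$.
\end{enumerate}
\end{theorem}

Thus for corners Liverani's series diverges at every density, and the inference
from the decay of covariances is not valid. (The argument of \cite{Tol} can also
be read with the smaller $\sigma$-algebra generated by the corners alone. We do
not decide whether the series converges in that case.) A martingale-coboundary
decomposition in the sense of Gordin \cite{Gor} exists for corners only at
$\phi=\pi/2$, the center of the diagram. The central limit theorem for the
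sine-process is nevertheless true. In Section \ref{sec_mart} we derive it from
\eqref{decomp} for all local functions and all densities, in functional form and
together with the law of the iterated logarithm.

\paragraph{Plan of the proof and organization of the paper}
The conditioned process is determinantal with a random kernel. In Section
\ref{sec_cond} we recall an upper bound for the mean square deviation of a row of
this kernel, and write down a candidate for the kernel. In Section \ref{sec_asym}
we show that the candidate asymptotically exhausts the bound, so that no room is
left for anything else. This determines the kernel away from the diagonal.
Section \ref{sec_diag} carries the result to the diagonal and proves Theorems
\ref{main} and \ref{upper}. The estimates used on the way are proved in Section
\ref{sec_est}, and Theorem \ref{mart} is proved in Section \ref{sec_mart}.

\section{Conditioning}\label{sec_cond}

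Let $K$ be, for the moment, any real orthogonal projection on $\ell^2(\Z)$, and
consider the determinantal measure it defines. For a finite set $S\subset\Z$ put
\begin{equation}\label{schur}
K^S=K_{S^cS^c}-K_{S^cS}\big(K_{SS}-\operatorname{diag}(1-c_k)_{k\in S}\big)^{-1}
K_{SS^c}.
\end{equation}
We use the following known facts, see Lyons \cite{Lyo} and Bufetov, Qiu and
Shamov \cite{BQS}. Almost surely $K^S$ is an orthogonal projection on
$\ell^2(S^c)$, and it is a correlation kernel of the process conditioned on
$(c_k)_{k\in S}$. It is a martingale in $S$:
\begin{equation}\label{martk}
\E\big(K^S(x,y)\mid c_k,\,k\in D\big)=K^D(x,y),\qquad D\subset S,\quad x,y\notin S.
\end{equation}
For infinite $S$ we define $K^S$ as the entrywise limit of this martingale. It is
a conditional correlation kernel, $0\le K^S\le1$, and \eqref{martk} remains true.

Let $\Delta=K^S-K$ on $S^c\times S^c$, and $\Delta=0$ elsewhere. Then $\Delta$ is
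real symmetric, $\E\Delta=0$, and its operator norm is at most $1$. For
$h\in\ell^2(S^c)$ we have
$\E\|K^Sh\|^2\le\E\langle K^Sh,h\rangle=\|Kh\|^2$. Subtracting
$\|\E K^Sh\|^2=\|1_{S^c}Kh\|^2$ gives
\begin{equation}\label{sumrule}
\E\|\Delta h\|^2\le\|1_SKh\|^2 .
\end{equation}

Inequality \eqref{sumrule} is the basis of the proof of tail triviality in
\cite{Lyo}. Applied directly, it gives $\|\Pi_nf\|_2=O(n^{-1/2})$, the best
earlier bound known to us. For the continuous sine-process, the measures
conditioned on the exterior of an interval were described by Bufetov \cite{Buf},
and Kuijlaars and Mi\~na-D\'iaz \cite{KM} proved that their kernels converge to
the sine kernel as the interval grows. Decay of correlations for multiplicative
functionals is studied in \cite{Buf2}. In dimer models, the derivative of the
probability of a pattern appears in Boutillier's description \cite{Bou} of
pattern densities, in a role similar to that of $a(f)$.

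We return to the sine kernel and state the version of Theorem \ref{main} for
kernels. For $x\ne y$ positive, put
$$
\widetilde K(x,y)=\frac1{2\pi(xy)^{1/4}}
\left(\frac{\sin\pi(\N(x)-\N(y))}{\sqrt x-\sqrt y}
-\frac{\cos\pi(\N(x)+\N(y))}{\sqrt x+\sqrt y}\right).
$$

\begin{proposition}\label{kernel}
Let $S=\{k\le0\}$, and let $\Omega$ be a compact subset of
$\{(X,Y):X,Y>0,\ X\ne Y\}$. Then
$$
\lim_{n\to\infty}\sum_{(x,y)\in\Z^2\cap n\Omega}
\E\big(K^S(x,y)-\widetilde K(x,y)\big)^2=0 .
$$
\end{proposition}

The form of $\widetilde K$ is suggested by two ideas from physics: Haldane's
expansion of the density in terms of a height function \cite{Hal}, and the
treatment of an observed region as a slit in the plane, see Rajabpour \cite{Raj}.
The random part of $\N$ is the harmonic extension of the observed height function
to the slit plane. The proofs do not use this picture.

\section{Asymptotics of the conditional kernel}\label{sec_asym}

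\subsection{Estimates of the conditional kernel}

The three propositions of this subsection are proved in Section \ref{sec_est}.
The first concerns projections $K=1_{(0,\infty)}(H)$, where
$$
(Hh)(k)=h(k+1)+h(k-1)-q(k)h(k)
$$
with a real sequence $q$. The sine kernel corresponds to $q\equiv2\cos\phi$.

\begin{proposition}[a priori bounds]\label{apriori}
Let $n\ge1$, and suppose that both $k=x$ and $k=y$ satisfy $\dist(k,S)\ge n$ and
\begin{equation}\label{dos}
\|H^2\delta_k\|\le A,\qquad\|1_{[-t,t]}(H)\delta_k\|^2\le At\quad
\text{for all }t\ge1/n .
\end{equation}
Then, with $C=C(A,p)$,
\begin{gather}
\|\Delta(x,y)\|_p\le Cn^{-1},\label{ap0}\\
\|\Delta(x,y+1)+\Delta(x,y-1)-q(y)\Delta(x,y)\|_p\le Cn^{-2}.\label{ap1}
\end{gather}
\end{proposition}

For the sine kernel \eqref{dos} holds for all $k$ and $n$ with $A=A(\phi)$,
because the symbol $2\cos u-2\cos\phi$ of $H$ has simple zeros. In the rest of
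this section $K$ is the sine kernel and $S=\{k\le0\}$.

For $X>0$ consider the probability measure
$$
\omega_X(ds)=\frac{\sqrt X\,ds}{\pi\sqrt{|s|}\,(X+|s|)},\qquad s<0 .
$$
Call a real signed measure $\mu$ on $(-\infty,0)$ \emph{admissible} if its density
with respect to $\omega_1$ is smooth and bounded, and let $\|\mu\|$ be the
supremum norm of this density. The map $X\mapsto\omega_X$ is smooth in this norm.
Let $\dot\omega$ be its derivative at $X=1$. Set
$$
\Lambda_n(\mu)=\sum_{k\le0}\mu\big((-\infty,k/n]\big)(c_k-\rho).
$$
Since $\omega_X((-\infty,s])=\frac2\pi\arctan\sqrt{X/|s|}$, we have
\begin{equation}\label{NL}
\N(x)=\rho\big(x-\tfrac12\big)-\Lambda_n(\omega_{x/n}),\qquad
\xi_n=-4\pi\Lambda_n(\dot\omega).
\end{equation}

\begin{proposition}[linear statistics]\label{linear}
Let $\mu$ be admissible. The series $\Lambda_n(\mu)$ converges in $L^2$, and the
following holds with an absolute constant $C$.
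\begin{enumerate}
\item[(a)] If $\mu$ has total mass zero, then $\|\Lambda_n(\mu)\|_2\le C\|\mu\|$.
\item[(b)] There are admissible measures $\mu_J$, $J\ge1$, with compact support
in $(-\infty,0)$ and the same total mass as $\mu$, whose densities converge
pointwise to that of $\mu$, such that $\|\mu_J\|\le C\|\mu\|$ and
$\|\Lambda_n(\mu-\mu_J)\|_2\le C2^{-J/2}\|\mu\|$.
\end{enumerate}
\end{proposition}

Denote the logarithmic potential and energy by
$$
U_\mu(X)=\int\log|X-s|\,d\mu(s),\qquad I(\mu,\mu')=\int U_\mu\,d\mu',\qquad
I(\mu)=I(\mu,\mu).
$$

\begin{proposition}[correlation with exponentials]\label{expon}
Let $\mu$ be admissible with total mass $\nu\in\Z$, and let
$\Phi_n=\exp(2\pi i\Lambda_n(\mu))$. Let $x,y$ be integers depending on $n$, with
$x/n\to X>0$, $y/n\to Y>0$ and $X\ne Y$.
\begin{enumerate}
\item[(a)] $\E\Phi_n\to e^{I(\mu)}$ if $\nu=0$, and $\E\Phi_n\to0$ if $\nu\ne0$.
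\item[(b)] If $\nu=0$, then, with $u=U_\mu(Y)-U_\mu(X)$,
$$
2\pi i(x-y)\,\E\big(\Delta(x,y)\Phi_n\big)=e^{I(\mu)}
\big(e^{i\phi(x-y)}(e^u-1)-e^{-i\phi(x-y)}(e^{-u}-1)\big)+o(1).
$$
\item[(c)] If $\nu=1$, then
$$
2\pi n\,\E\big(\Delta(x,y)\Phi_n\big)
=-e^{i\phi(x+y-1)}e^{I(\mu)-U_\mu(X)-U_\mu(Y)}+o(1).
$$
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition \ref{kernel}}

\paragraph{Energies.}
The measure $\omega_X$ is the law of $-v^2$, where $v$ has the Cauchy
distribution with scale $\sqrt X$. By the Poisson formula for the half-plane,
$U_{\omega_X}(s)=\log(X-s)$ for $s<0$, and
\begin{equation}\label{energy}
I(\omega_X,\omega_Y)=U_{\omega_Y}(X)=2\log(\sqrt X+\sqrt Y).
\end{equation}
Put $\mu_\pm=\frac12(\omega_X\pm\omega_Y)$ and
$$
\alpha=\frac{\sqrt X+\sqrt Y}{2(XY)^{1/4}},\qquad
\beta=\frac{\sqrt X-\sqrt Y}{2(XY)^{1/4}},\qquad\alpha^2-\beta^2=1 .
$$
Then \eqref{energy} gives
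\begin{equation}\label{energy2}
U_{\mu_\pm}(X)\pm U_{\mu_\pm}(Y)=2I(\mu_\pm),\qquad
e^{-I(\mu_-)}=\alpha,\qquad e^{-I(\mu_+)}=\frac{\beta}{X-Y}.
\end{equation}

\paragraph{Second moments.}
Let $x/n\to X$, $y/n\to Y$ as in Proposition \ref{expon}. Write
$\widetilde\Delta=\widetilde K-K$, $\tau=\phi(x-y)$ and
$V_\pm=e^{i\pi(\N(x)\pm\N(y))}$. We have the identity
\begin{equation}\label{tilde}
\pi(x-y)\widetilde\Delta(x,y)=\Im(\alpha V_--e^{i\tau})-\beta\,\Re V_+
\end{equation}
with $\alpha,\beta$ evaluated at $(x/n,y/n)$. By \eqref{NL} and Proposition
\ref{linear}(a), up to $o(1)$ in $L^2$,
$$
\overline{V_-}=e^{-i\tau}e^{2\pi i\Lambda_n(\mu_-)},\qquad
\overline{V_+}=e^{-i\phi(x+y-1)}e^{2\pi i\Lambda_n(\mu_+)} .
$$
Proposition \ref{expon}(a) shows that $\E V_-=\alpha^{-1}e^{i\tau}+o(1)$ and
$\E V_-^2=\alpha^{-4}e^{2i\tau}+o(1)$, while the means of $V_+$, $V_+^2$, $V_+V_-$
and $V_+\overline{V_-}$ tend to zero. So the two terms in \eqref{tilde} are
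asymptotically orthogonal, with second moments
$\frac12\beta^2(1+\alpha^{-2}\cos2\tau)+o(1)$ and $\frac12\beta^2+o(1)$.
On the other hand, parts (b) and (c) together with \eqref{energy2} give
\begin{align*}
\pi(x-y)\,\E\big(\Delta(x,y)\,\alpha\Im V_-\big)
&=\tfrac12\beta^2(1+\alpha^{-2}\cos2\tau)+o(1),\\
\pi(x-y)\,\E\big(\Delta(x,y)\,\beta\Re V_+\big)&=-\tfrac12\beta^2+o(1).
\end{align*}
Since $\E\Delta=0$, we conclude that both $n^2\E\widetilde\Delta(x,y)^2$ and
$n^2\E(\Delta(x,y)\widetilde\Delta(x,y))$ are equal to
\begin{equation}\label{second}
w(X,Y)\Big(1+\frac{\cos2\phi(x-y)}{2\alpha^2}\Big)+o(1),\qquad
w(X,Y)=\frac1{4\pi^2\sqrt{XY}(\sqrt X+\sqrt Y)^2}.
\end{equation}
The sequences $x,y$ were arbitrary, so this holds with $(X,Y)=(x/n,y/n)$
uniformly on compact sets away from the diagonal.

\paragraph{Comparison with the upper bound.}
Fix a compact interval $B\subset(0,\infty)$ containing the projection of $\Omega$
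to the first axis, and let
$$
\Omega_\delta=\{(X,Y):X\in B,\ \delta\le Y\le1/\delta,\ |X-Y|\ge\delta\}.
$$
For small $\delta$ it contains $\Omega$. Since $e^{2i\phi}\ne1$, the cosine in
\eqref{second} contributes $o(1)$ to Riemann sums. Therefore
\begin{equation}\label{pyth}
\sum_{n\Omega_\delta}\E\big(\Delta(x,y)-\widetilde\Delta(x,y)\big)^2
=\sum_{n\Omega_\delta}\E\Delta(x,y)^2-\iint_{\Omega_\delta}w+o(1).
\end{equation}
By \eqref{sumrule} with $h=\delta_x$, and by direct integration,
$$
\sum_{y>0}\E\Delta(x,y)^2\le\sum_{d\ge x}\frac{\sin^2\phi d}{\pi^2d^2}
\sim\frac1{2\pi^2x},\qquad\int_0^\infty w(X,Y)\,dY=\frac1{2\pi^2X}.
$$
The two constants agree. Hence the upper limit of \eqref{pyth} is at most the
integral of $w$ over $(B\times(0,\infty))\setminus\Omega_\delta$, which tends to
zero with $\delta$. This proves Proposition \ref{kernel}.\qed

\section{Passage to the diagonal}\label{sec_diag}

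\paragraph{Proof of Theorem \ref{upper}.}
We may assume that $n$ is large. The polynomial $P_f$ is Lipschitz on matrices
with bounded entries, so it is enough to have \eqref{ap0} at the sites on which
$f\circ T^x$ depends. These are at distance at least $n/2$ from $S$. For the
sine-process \eqref{dos} has already been checked.

By \cite{BOO} and \cite{Joh}, the measure $\Pl_{\theta^2}$ is determinantal with
kernel $\sum_{l\ge1}J_{x+l}(2\theta)J_{y+l}(2\theta)$. The sequences
$k\mapsto J_{k+l}(2\theta)$, $l\in\Z$, form an orthonormal eigenbasis of $H$ for
$q(k)=k/\theta$, with eigenvalues $l/\theta$. So the kernel is
$1_{(0,\infty)}(H)$. Let $|k|\le(2-\varepsilon/2)\theta$. The first condition in
\eqref{dos} is clear. For $1/\theta\le t\le\varepsilon/4$,
$$
\|1_{[-t,t]}(H)\delta_k\|^2=\sum_{|l|\le t\theta}J_{k+l}(2\theta)^2
\le C_\varepsilon t,
$$
because each term is $O(1/\theta)$ by the Debye asymptotics. For
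$t>\varepsilon/4$ the bound is trivial.\qed

\paragraph{Proof of Theorem \ref{main}.}
Take $S=\{k\le0\}$. Taylor's formula for $P_f$ and \eqref{ap0} give, in every
$L^p$,
\begin{equation}\label{taylor}
\Pi_nf=\sum_{j,k}\ell_{jk}\Delta(n+j,n+k)+O(n^{-2}).
\end{equation}
Put
$$
\Delta_n(x,y)=\frac1{4\pi n}\Big(\xi_n\cos\phi(x-y)
-\cos\big(2\pi\N(n)+\phi(x+y-2n)\big)\Big)
$$
and $R=\Delta-\Delta_n$. To obtain \eqref{eqmain} it suffices to show that
$\|R(n+j,n+k)\|_1=o(1/n)$ for fixed $j,k$.

Fix a small $\delta>0$ and consider the box where $X=x/n\in[1+\delta,1+2\delta]$
and $Y=y/n\in[1+3\delta,1+4\delta]$. The constants below do not depend on
$\delta$. By Proposition \ref{linear}(a), $\|\xi_n\|_2\le C$ and
$$
\pi\N(x)=\pi\N(n)+\phi(x-n)+\tfrac14(X-1)\xi_n+O(\delta^2)
$$
in $L^2$, and likewise for $y$. Hence, in $L^1$,
\begin{align*}
V_-&=e^{i\phi(x-y)}\big(1+\tfrac i4(X-Y)\xi_n\big)+O(\delta^2),\\
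V_+&=e^{2\pi i\N(n)+i\phi(x+y-2n)}+O(\delta).
\end{align*}
Also $\alpha=1+O(\delta^2)$, $\beta=\frac14(X-Y)+O(\delta^2)$ and $|X-Y|\ge\delta$.
So \eqref{tilde} gives $\|\widetilde\Delta-\Delta_n\|_1\le C\delta/n$ throughout
the box. The number of disjoint $2\times2$ blocks of lattice points in the box is
of order $\delta^2n^2$. By Proposition \ref{kernel}, on one of them
$\|\Delta-\widetilde\Delta\|_2=o(1/n)$. For large $n$ we thus have
$\|R\|_1\le C\delta/n$ on this block.

The function $\Delta_n$ solves the recurrence
$h(k+1)+h(k-1)=2\cos\phi\,h(k)$ in each variable. By \eqref{ap1} and symmetry, $R$
solves it for $x,y\ge n/2$ with an error $O(n^{-2})$ in $L^1$. The transfer matrix
of the recurrence has distinct eigenvalues $e^{\pm i\phi}$, so its positive and
negative powers are bounded. Starting from the block, we reach $y=n+k$ in
$O(\delta n)$ steps for both values of $x$, and then $x=n+j$ in $O(\delta n)$
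more steps. This gives $\|R(n+j,n+k)\|_1\le C\delta/n$, and \eqref{eqmain}
follows.

For $t\in\mathbb R$ and $l\in\Z$, the variable $t\xi_n+2\pi l\N(n)$ differs from
$2\pi\Lambda_n(-2t\dot\omega-l\omega_1)$ by a constant, which is zero if $l=0$.
Differentiating \eqref{energy} we find $I(\dot\omega)=-1/8$. By Proposition
\ref{expon}(a), $\E e^{it\xi_n+2\pi il\N(n)}$ tends to $e^{-t^2/2}$ if $l=0$ and
to zero otherwise. So $(\xi_n,e^{2\pi i\N(n)})$ converges in law to
$(\xi,e^{i\vartheta})$, which gives the stated limit law. The moments converge by
Theorem \ref{upper}.\qed

\medskip
The lower bound passes to Young diagrams. Let $x/\theta\to2\cos\phi$ and
$S=\{k\le x-n\}$, with $n$ fixed. The left side of \eqref{equpper} does not
increase if $S$ is replaced by its $r$ rightmost sites. Letting $\theta\to\infty$
and then $r\to\infty$, we see that its lower limit is at least $\|\Pi_nf\|_p$.
Hence the order $1/n$ in Theorem \ref{upper} is optimal for descents and for
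corners.

\section{Proofs of the estimates}\label{sec_est}

\paragraph{Plan of the proofs}
For Proposition \ref{apriori} we apply \eqref{sumrule} separately to the dyadic
spectral pieces of $\delta_x$. Only the pieces within about $1/n$ of the jump of
$1_{(0,\infty)}$ reach $S$, and these have norm $O(n^{-1/2})$. For Proposition
\ref{expon} we replace $\Z$ by a long cycle and use the Wiener--Hopf factorization
of the symbol of a Toeplitz matrix.

\subsection{Proof of Proposition \ref{apriori}}

Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ on
$[-\frac12,\frac12]$, with $0\le\chi\le1$. Let $t_j=2^j/n$ for $0\le j\le j_0$,
where $n^3\le2^{j_0}<2n^3$. We claim that for $G\in C_c^\infty(\mathbb R)$,
$k\in\{x,y\}$ and every $l\ge1$,
\begin{equation}\label{local}
\|G(H/t_j)\delta_k\|\le C\sqrt{t_j},\qquad
\|1_SG(H/t_j)\delta_k\|\le C_l2^{-lj}\sqrt{t_j}.
\end{equation}
The first bound follows from \eqref{dos}. For the second, write
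$G(s)=\int\widehat G(u)e^{ius}du$ and split $G=G_1+G_2$, where
$\widehat G_1(u)=\chi(10\cdot2^{-j}u)\widehat G(u)$. Since $\widehat G$ is a
Schwartz function, $|G_2(s)|\le C_l2^{-lj}(1+|s|)^{-1}$, and \eqref{dos} gives
$\|G_2(H/t_j)\delta_k\|\le C_l2^{-lj}\sqrt{t_j}$. The operator $G_1(H/t_j)$ is an
integral of $e^{ivH}$ over $|v|\le n/10$ against a measure of bounded variation.
Expand $e^{ivH}$ in the Dyson series in the off-diagonal part of $H$. The term of
order $d$ has norm at most $(2|v|)^d/d!$ and moves supports by at most $d$. So
$$
\|1_Se^{ivH}\delta_k\|\le\sum_{d\ge n}\frac{(n/5)^d}{d!}\le C(e/5)^n .
$$
As $2^j<2n^3$, this proves \eqref{local}.

Let $r\in\{0,1\}$ and $\eta(s)=\chi(s)-\chi(2s)$. Put
$$
h_0=H^r\chi(H/t_0)\delta_y,\qquad h_j=H^r\eta(H/t_j)\delta_y\quad(1\le j\le j_0),
$$
and define $h'_j$ in the same way from $\delta_x$, with $r=0$. By the first
condition in \eqref{dos}, $\sum h_j=H^r\delta_y+O(n^{-2})$ and
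$\sum h'_j=\delta_x+O(n^{-2})$ in $\ell^2$. By \eqref{local},
$\|h_j\|\le Ct_j^{r+1/2}$.

The function $\eta$ vanishes near zero, so $\eta1_{(0,\infty)}$ is smooth. Thus for
$j\ge1$ we can apply \eqref{local} to $Kh_j$ as well as to $h_j$. Using
\eqref{sumrule} for $1_{S^c}h_j$ we get
$$
\big(\E\|\Delta h_j\|^2\big)^{1/2}\le\|1_SKh_j\|+\|1_Sh_j\|
\le C_l2^{-lj}t_j^{r+1/2}.
$$
We also have the deterministic bound $\|\Delta h_j\|\le\|h_j\|$. We may assume
$p\ge2$. Interpolating, with $l$ large in terms of $p$, we obtain
$$
\big(\E\|\Delta h_j\|^p\big)^{1/p}\le C2^{-3j}n^{-r-1/2}.
$$
For $j=0$ this follows from the deterministic bound alone. The same holds for
$h'_j$, with $r=0$. Estimate $\langle\Delta h_j,h'_k\rangle$ by letting $\Delta$
act on the vector with the larger index. This gives
$\|\langle\Delta h_j,h'_k\rangle\|_p\le C2^{-\max(j,k)}n^{-r-1}$. Summing over
$j$ and $k$, we find $\|\langle\Delta H^r\delta_y,\delta_x\rangle\|_p\le Cn^{-r-1}$,
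which is \eqref{ap0} for $r=0$ and \eqref{ap1} for $r=1$.\qed

\subsection{Proof of Proposition \ref{linear}}

Since $K$ is a projection, for finitely supported $u$ we have
$$
\Var\sum_ku(k)c_k=\frac12\sum_{j,k}(u(j)-u(k))^2K(j,k)^2 .
$$
In particular,
\begin{equation}\label{var}
\Var\Sigma_Nc_0=2\sum_{d\ge1}\min(d,N)\frac{\sin^2\phi d}{\pi^2d^2}
=\frac{\log N}{\pi^2}+O(1).
\end{equation}
If $u:\mathbb R\to\mathbb R$ is supported in an interval of length $r>0$ and has
Lipschitz constant $A/r$, then
\begin{equation}\label{lip}
\Var\sum_ku(k)c_k\le(r+1)A^2\sum_{d\ne0}\min(r^{-2},d^{-2})\le CA^2 .
\end{equation}

Let $\|\mu\|=1$, let $\nu$ be the total mass, and put $G(s)=\mu((-\infty,s])$. For
$s<0$,
$$
|G(s)|\le C|s|^{-1/2},\quad|G(s)-\nu|\le C|s|^{1/2},\quad
|sG'(s)|\le C\min(|s|^{1/2},|s|^{-1/2}).
$$
Summation by parts and \eqref{var} show that $\Lambda_n(\mu)$ converges in $L^2$.
Since smooth truncations are averages of sharp ones, they have the same limit.

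The functions $\eta_j(s)=\eta(2^{-j}s)1_{\{s<0\}}$, $j\in\Z$, form a partition of
unity on $(-\infty,0)$. Put $G_j=(G-\nu)\eta_j$ for $j<0$ and $G_j=G\eta_j$ for
$j\ge0$. By \eqref{lip},
$$
\Big\|\sum_kG_j(k/n)(c_k-\rho)\Big\|_2\le C2^{-|j|/2}.
$$
If $\nu=0$, then $G=\sum_jG_j$, and (a) follows. For (b), take the measure $\mu_J$
with distribution function $G-\sum_{|j|>J}G_j$.\qed

\subsection{Proof of Proposition \ref{expon}}

By Proposition \ref{linear}(b) and \eqref{ap0}, replacing $\mu$ with $\mu_J$
changes the left sides of the three assertions by $O(2^{-J/2})$, uniformly in $n$.
Also $I(\mu_J)\to I(\mu)$ and $U_{\mu_J}\to U_\mu$ by dominated convergence. So we
may assume that $\mu$ has compact support in $(-\infty,0)$. By complex
conjugation we may assume that $\nu\ge0$. Put
$$
\psi(s)=\exp\big(2\pi i\,\mu((-\infty,s/n])\big),\qquad
F=\prod_k\psi(k)^{c_k},\qquad\kappa=\int t\,d\mu(t).
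$$
As $\nu$ is an integer, $\psi-1$ is smooth and has compact support in
$(-\infty,0)$. The trapezoidal rule gives
$\sum_{k\le0}\mu((-\infty,k/n])=-n\kappa+\nu/2+o(1)$, so
\begin{equation}\label{PhiF}
\Phi_n=e^{2i\phi n\kappa-i\phi\nu+o(1)}F
\end{equation}
with a nonrandom $o(1)$. We call a quantity \emph{negligible} if it is $O(n^{-l})$
for every $l$, and write $\approx$ for equality up to a negligible term.

\paragraph{Factorization.}
Let $L=n^6$, $M=\lfloor\rho L/2\rfloor$ and $z_s=e^{2\pi is/L}$. We regard $\psi$
as a smooth function of $z=z_s$, $|s|\le L/2$, on the unit circle. Define
$$
\psi_-(z)=\exp\int\log\Big(1-\frac{z_{nt}}z\Big)d\mu(t),\qquad
\psi_+(z)=\exp\Big(-\int\log\Big(1-\frac z{z_{nt}}\Big)d\mu(t)\Big).
$$
The functions $\psi_+^{\pm1}$ are power series in $z$, and $\psi_-^{\pm1}$ are
power series in $1/z$, all with constant term $1$. On the circle
$\psi_+=1/\overline{\psi_-}$. From
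$$
\log(1-e^{-iv})=\log|2\sin(v/2)|+\tfrac i2(\pi\sgn v-v),\qquad0<|v|<2\pi,
$$
we obtain
\begin{gather}
\psi=\gamma z^\nu\psi_+\psi_-,\qquad\gamma=(-1)^\nu e^{-2\pi in\kappa/L},
\label{fact}\\
\psi_-(z_x)=\Big(\frac{2\pi in}L\Big)^\nu e^{U_\mu(X)+o(1)},\label{value}
\end{gather}
and similarly at $z_y$. Note that $\gamma^{2M}=e^{-2i\phi n\kappa+o(1)}$ and
$z_x^M=e^{i\phi x+o(1)}$.

The $k$-th Fourier coefficient of $\log\psi_\pm$ is at most
$C_l|k|^{-1}(1+n|k|/L)^{-l}$ for every $l$. Hence $|\log\psi_\pm|\le C\log n$, and
for $l\ge1$ the $l$-th angular derivative of $\log\psi_\pm$ is at most
$C_l(L/n)^l$. So the $l$-th derivatives of $\psi_+^{\pm1}$, $\psi_-^{\pm1}$ and of
their pairwise products are at most $C_ln^C(L/n)^l$, with an exponent $C$
independent of $l$. For each such function $u$ and each fixed $\varepsilon>0$ it
follows that
\begin{equation}\label{tails}
\sum_{|k|\ge\varepsilon L}k^2|\widehat u(k)|\approx0 .
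\end{equation}

The Geronimo--Case--Borodin--Okounkov identity (\cite{BO}, \cite{BW}) states that
the $r\times r$ Toeplitz determinant of the smooth symbol $\psi_+\psi_-$ equals
$Z\det(1-\mathcal K)_{\ell^2\{r,r+1,\dots\}}$, where
\begin{gather*}
Z=\exp\sum_{k\ge1}k\,\widehat{\log\psi_+}(k)\,\widehat{\log\psi_-}(-k),\\
\mathcal K(j,k)=\sum_{l\ge1}\widehat{(\psi_-/\psi_+)}(j+l)\,
\widehat{(\psi_+/\psi_-)}(-k-l).
\end{gather*}
In our case
\begin{equation}\label{Z}
Z=\exp\iint\log|z_{ns}-z_{nt}|\,d\mu(s)d\mu(t)
=\Big(\frac{2\pi n}L\Big)^{\nu^2}e^{I(\mu)+o(1)} .
\end{equation}
By \eqref{tails}, for $r=2M$ and $r=2M+1$ the Toeplitz determinant is
$\approx Z$.

\paragraph{Reduction to a Toeplitz matrix.}
Let $W$ be an interval of $O(n)$ integers containing $x$, $y$ and all sites where
$\psi\ne1$, and let $Q=K_{WW}$. By \eqref{schur} and \eqref{martk}, for finite
$D\subset S$ the expectation $\E(K^S(x,y)c_D)$ is the minor of $K$ with rows
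$x,D$ and columns $y,D$. Expand $F=\sum_Dc_D\prod_{k\in D}(\psi(k)-1)$. Fredholm's
expansions of the determinant and of the first minor then show that, for any
factorization $Q=BB^*$,
\begin{equation}\label{fred}
\E F=\det\Gamma,\qquad\E\big(K^S(x,y)F\big)=\big(B\adj(\Gamma)B^*\big)(x,y),
\end{equation}
where $\Gamma=1+B^*(\psi-1)B$ and $\adj$ is the adjugate matrix. For any matrix
$B$, the right sides depend only on $BB^*$.

If $\|B\|\le1$, then $\Gamma=(1-B^*B)+B^*\psi B$ is a contraction. On $r\times r$
contractions, $\det$ and $\adj$ are bounded by $1$ and are $r$-Lipschitz in the
operator norm, since up to isometries they are the exterior powers of orders $r$
and $r-1$. Take $B=Q^{1/2}$ and recall that
$\|Q^{1/2}-Q'^{1/2}\|\le\|Q-Q'\|^{1/2}$. We see that replacing $Q$ by another
positive contraction $Q'$ changes the right sides of \eqref{fred} by at most
$Cn\|Q-Q'\|^{1/2}$.

We choose $Q'=B'B'^*$, where $B'(k,j)=L^{-1/2}z_k^j$ for $k\in W$, $|j|\le M$. Then
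$$
Q'(k,k')=\frac{\sin\big(\pi(2M+1)(k-k')/L\big)}{L\sin\big(\pi(k-k')/L\big)}
=K(k,k')+O(1/L),
$$
so the change is $O(n\sqrt{n/L})=O(n^{-3/2})$. The matrix $\Gamma$ built from $B'$
has entries $\sum_{l\in\Z}\widehat\psi(j-j'+lL)$. Since $|j-j'|\le\rho L$, the
terms with $l\ne0$ are negligible by \eqref{fact} and \eqref{tails}.

Let $\mathcal P$ be the span of $z^{-M},\dots,z^M$, and let
$\TT=[\widehat\psi(j-j')]_{|j|,|j'|\le M}$ be the compression to $\mathcal P$ of
multiplication by $\psi$. It is a contraction. With
$d_y(z)=\sum_{|j|\le M}(z/z_y)^j$, we have shown that
\begin{equation}\label{toep}
\begin{aligned}
\E F&=\det\TT+O(n^{-3/2}),\\
\E\big(K^S(x,y)F\big)&=L^{-1}\big(\adj(\TT)d_y\big)(z_x)+O(n^{-3/2}).
\end{aligned}
\end{equation}

\paragraph{The case $\nu=0$.}
Here $\det\TT\approx\gamma^{2M+1}Z$, and (a) follows from \eqref{PhiF} and
\eqref{Z}. Put $\zeta=z/z_y$ and $u_\pm=\psi_\pm/\psi_\pm(z_y)$. Since
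$\psi(z_y)=1$, we have $\psi=u_+u_-$. Consider
$$
v=\frac{\zeta^{M+1}u_-^{-1}-\zeta^{-M}u_+^{-1}}{\zeta-1}
=d_y+\zeta^{M+1}\frac{u_-^{-1}-1}{\zeta-1}-\zeta^{-M}\frac{u_+^{-1}-1}{\zeta-1}.
$$
The quotients $(u_-^{\pm1}-1)/(\zeta-1)$ contain only negative powers of $z$, and
$(u_+^{\pm1}-1)/(\zeta-1)$ only nonnegative powers. Their coefficients are tail
sums of those of the numerators. So by \eqref{tails}, $v$ belongs to $\mathcal P$
up to a uniformly negligible term. Next,
$$
\psi v=d_y+\zeta^{M+1}\frac{u_+-1}{\zeta-1}-\zeta^{-M}\frac{u_--1}{\zeta-1},
$$
and the last two terms are orthogonal to $\mathcal P$. Thus $\TT v\approx d_y$ and
$\adj(\TT)d_y\approx\det(\TT)v$. By \eqref{value},
$$
\frac{v(z_x)}L=\frac{e^{i\phi(x-y)+u}-e^{-i\phi(x-y)-u}+o(1)}{2\pi i(x-y)},
\qquad u=U_\mu(Y)-U_\mu(X).
$$
Substituting this in \eqref{toep}, using \eqref{PhiF} and subtracting
$K(x,y)\E\Phi_n$, we get (b).

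\paragraph{The case $\nu\ge1$.}
Let $v$ and $v'$ be the projections to $\mathcal P$ of $z^M/\psi_-$ and
$z^{-M}\psi_+$. By \eqref{tails} the projection changes these functions
negligibly. The coefficient of $z^M$ in $v$ and that of $z^{-M}$ in $v'$ are equal
to $1$. By \eqref{fact}, the functions
$$
\psi\,z^M/\psi_-=\gamma z^{M+\nu}\psi_+,\qquad
\overline\psi\,z^{-M}\psi_+=\overline\gamma z^{-M-\nu}/\psi_-
$$
are orthogonal to $\mathcal P$. Hence $\TT v\approx0$ and $\TT^*v'\approx0$. Let
$P_v$, $P_{v'}$ be the orthogonal projections onto these vectors. The contraction
$\TT'=(1-P_{v'})\TT(1-P_v)$ satisfies $\TT'\approx\TT$, $\TT'v=0$ and
$\TT'^*v'=0$. In particular $\det\TT\approx0$, which completes the proof of (a).

Now let $\nu=1$. The adjugate of $\TT'$ is a scalar multiple of $vv'^*$, and the
scalar is its entry in position $(M,-M)$. The corresponding entry of $\adj\TT$ is
the $2M\times2M$ Toeplitz determinant of $\psi/z=\gamma\psi_+\psi_-$. Therefore,
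by \eqref{value} and \eqref{Z},
\begin{align*}
L^{-1}\big(\adj(\TT)d_y\big)(z_x)
&\approx\frac{\gamma^{2M}Z}{L}\,\frac{z_x^Mz_y^M}{\psi_-(z_x)\psi_-(z_y)}\\
&=-\frac{e^{i\phi(x+y)-2i\phi n\kappa}}{2\pi n}\,
e^{I(\mu)-U_\mu(X)-U_\mu(Y)+o(1)} .
\end{align*}
Since $K(x,y)\E\Phi_n=o(1/n)$, assertion (c) follows from \eqref{PhiF} and
\eqref{toep}.\qed

\section{Martingales for general local patterns}\label{sec_mart}

\subsection{Proof of Theorem \ref{mart}}

Put $\ell(z,z')=\sum\ell_{jk}z^jz'^k$ and $h(z)=z+z^{-1}-2\cos\phi$. The values of
$\ell$ at the four points $(e^{\pm i\phi},e^{\pm i\phi})$ are $a(f)$ (twice),
$b(f)$ and $\overline{b(f)}$.

\paragraph{Liverani's series.}
Suppose that $a(f)=b(f)=0$. Dividing $\ell$ by $h(z)$ and $h(z')$ leaves a
remainder of degree at most one in each variable. It vanishes at the four points,
so it is zero. Hence the sum in \eqref{taylor} is a finite combination of the
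expressions in \eqref{ap1}, and $\|\Pi_nf\|_p=O(n^{-2})$.

Otherwise, by Theorem \ref{main}, $n|\Pi_nf|$ has a limit law with no atom at
zero. So $\liminf n\,\E(|\Pi_nf|1_G)>0$ for every event $G$ of positive
probability, and $\sum_n\E(|\Pi_nf|1_G)=\infty$. It follows that each event
$\{\sum_n|\Pi_nf|\le C\}$ has probability zero. This proves (i).

\paragraph{The decomposition.}
Shifting $f$ adds a bounded coboundary and does not change $a(f)$, so we may assume
that $f$ is $\F_0$-measurable. Subtracting $\E f+a(f)(c_0-\rho)$, we may also assume
that $\E f=a(f)=0$. We claim that $g_0=\sum_{n\ge1}\Pi_nf$ converges in every
$L^p$.

Use \eqref{taylor} for large $n$. The series with terms
$\Delta(n+j,n+k)-\Delta(n,n+k-j)$ telescopes, and converges by \eqref{ap0}. What
remains is the series with terms $\sum_{j,k}\ell_{jk}\Delta(n,n+k-j)$. The Laurent
polynomial $\ell(1/z,z)$ vanishes at $e^{\pm i\phi}$, so it is divisible by $h(z)$.
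By \eqref{ap1} these terms are $O(n^{-2})$, and the claim follows.

By stationarity, $g_0\circ T^{-1}=\E(f+g_0\mid\F_{-1})$. So, as in \cite{Gor},
\eqref{decomp} holds with $g=g_0\circ T^{-1}$ and $m=f+g_0-g$. This proves (ii).

\paragraph{Lower bound.}
By \eqref{decomp}, in $L^2$,
\begin{equation}\label{error}
\Sigma_N(f-\E f-m')=\Sigma_N(m-m')+a(f)\Sigma_N(c_0-\rho)+O(1).
\end{equation}
The first term on the right has norm $\sqrt N\|m-m'\|_2$. By \eqref{var}, the
square of the norm of \eqref{error} is of order $N$ if $m'\ne m$, and is
$(a(f)^2/\pi^2+o(1))\log N$ if $m'=m$.

Suppose that $f-\E f-m'=g'-g'\circ T$ with measurable $g'$. Then the sequence
\eqref{error} is tight, so $N^{-1/2}\Sigma_N(m-m')\to0$ in probability. The
sine-process is ergodic, for instance by Theorem \ref{upper}. The central limit
theorem for stationary ergodic martingale differences \cite{Bil} therefore gives
$m'=m$, and so $a(f)\Sigma_N(c_0-\rho)$ is tight. But $\Sigma_Nc_0$ is distributed
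as a sum of independent Bernoulli variables \cite{HKPV}, and its variance tends to
infinity. Hence it is asymptotically normal on the scale $\sqrt{\log N}$, and
$a(f)=0$. This proves (iii).\qed

\subsection{The central limit theorem}

Gaussian fluctuations of nonlinear local statistics were established for level
spacings of random matrices by Soshnikov \cite{Sos}. For the discrete
sine-process, \eqref{decomp} gives the following statement. It contains the
central limit theorem for the sine-process that is used in
\cite[Section 6.2]{Tol}.

\begin{proposition}
Let $\phi\in(0,\pi)$, let $f$ be a local function with $\E f=0$, and put
$\sigma=\|m\|_2\ge0$, with $m$ as in \eqref{decomp}. Then
$\Sigma_Nf-\Sigma_Nm=o(N^\varepsilon)$ almost surely for every $\varepsilon>0$.
The processes $N^{-1/2}\Sigma_{\lfloor Nt\rfloor}f$, $0\le t\le1$, converge in law
to $\sigma$ times a standard Brownian motion, and almost surely
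$$
\limsup_{N\to\infty}\frac{\Sigma_Nf}{\sqrt{2N\log\log N}}=\sigma .
$$
\end{proposition}

Indeed, the Bernoulli representation, Rosenthal's inequality and \eqref{var} give
$\|\Sigma_N(c_0-\rho)\|_p=O(\sqrt{\log N})$ for every $p$. By \eqref{decomp} the
same bound holds for $\Sigma_Nf-\Sigma_Nm$, and the Borel--Cantelli lemma gives
the first assertion. The other two now follow from the invariance principle
\cite{Bil} and the law of the iterated logarithm \cite{Sto} for stationary ergodic
martingale differences in $L^2$.\qed

\end{document}
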